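# The Number of Maximizers Needed to Follow the Central Path in Continuous Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract** An interior point method for continuous minimax accumulates maximizers while it reduces the barrier parameter $\mu$. We determine how many are needed to reproduce the whole central path. The objective is convex in the minimizing variable and takes values in $[0,1]$. The feasible set is any polytope in standard form, of dimension $d\ge3$, that contains a positive point. Let $p$ be the largest number of bounds active at a vertex. For $\delta\le p/6400$ and all sufficiently small $\varepsilon$, accuracy $\delta\mu$ at every $\mu\ge\varepsilon$ requires $\Theta(d\sqrt{p/\delta}\,\log(1/\varepsilon))$ maximizers in the worst case, with absolute constants. A deterministic algorithm finds them with a number of inner maximizations of the same order. No randomized algorithm can follow the path with a smaller order of maximizations, even if each one returns all the maximizers. Counted in maximizations, the path is therefore more expensive than its endpoint by a factor of order $\sqrt{p/\delta}$.

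**Keywords** Continuous minimax · Central path · Semi-infinite programming · Cutting planes · Oracle complexity

## 1 Formulation of the Problem

Rustem, Žaković and Parpas [1] study an interior point algorithm for continuous minimax with two distinctive features. The barrier acts only on the bounds $x\ge0$, so the max function is left intact. That function is handled through a finite set of maximizers, which grows as the algorithm proceeds. They invoke Carathéodory's theorem to bound the number of maximizers needed at one point. We ask how many are needed along the entire central path, and how many maximizations it takes to find them.

We consider the problem

$$\min_{x\in X}\max_{y\in Y}f(x,y),\qquad X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}.\tag{1}$$

The set $X$ is bounded and has dimension $d\ge1$, and $X^\circ=\{x\in X\mid x>0\}$ is nonempty. The set $Y$ is compact. The function $f$ is continuous, convex in $x$, and scaled so that $0\le f\le1$ on $X\times Y$. Convexity and linearity of the constraints are not assumed in [1]. We impose them so that the central path is unique.

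Let $p$ be the largest number of zero coordinates of a point of $X$. It is attained at a vertex and satisfies $d\le p<n$, with $p=d$ when $X$ is nondegenerate.

The barrier is $B(x)=-\sum_i\log x_i$. We rescale the coordinates so that its minimizer over $X^\circ$ is the vector $\mathbf 1$ of ones. Then $B\ge0$ on $X^\circ$ and $\sum_ix_i=n$ on $X$. For a nonempty finite set $S\subset Y$, and also for $S=Y$, put

$$\Phi_S(x)=\max_{y\in S}f(x,y),\qquad \Psi_S(x;\mu)=\Phi_S(x)+\mu B(x),\qquad V_S(\mu)=\min_{x\in X^\circ}\Psi_S(x;\mu),$$

and denote the minimizer by $x_S(\mu)$. The subscript is omitted when $S=Y$. Thus $x(\mu)$ is the central path of (1), and $x_S(\mu)$ is that of a discrete minimax problem.

Fix $\delta,\varepsilon>0$. We call a finite set $S$ *$\delta$-sufficient* if

$$V_S(\mu)\ge V(\mu)-\delta\mu\qquad\text{for all }\mu\ge\varepsilon.$$

We call a map $\hat x:[\varepsilon,\infty)\to X^\circ$ a *$\delta$-path* if

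$$\Psi(\hat x(\mu);\mu)\le V(\mu)+\delta\mu\qquad\text{for all }\mu\ge\varepsilon.$$

Both notions imply proximity in the usual interior point sense. With $\omega(t)=t-1-\log t$, the optimality condition at $u=x_S(\mu)$ gives

$$\Psi_S(x;\mu)-V_S(\mu)\ge\mu\sum_i\omega(x_i/u_i).\tag{2}$$

We have $\omega(t)\ge(t-1)^2/4$ for $t\le2$, and $\omega(t)>1/4$ for $t\ge2$. Hence, for $\delta\le1/4$, a $\delta$-path and a $\delta$-sufficient set satisfy

$$\sum_i\Big(\frac{\hat x_i(\mu)}{x_i(\mu)}-1\Big)^2\le4\delta,\qquad \sum_i\Big(\frac{x_i(\mu)}{x_{S,i}(\mu)}-1\Big)^2\le4\delta.\tag{3}$$

An algorithm knows $X$ and learns about the objective through *calls*. A call at $x\in X$ returns a maximizer $y\in\hat Y(x)=\{y\in Y\mid f(x,y)=\Phi(x)\}$, together with the function $f(\cdot,y)$. Our upper bounds allow this maximizer to be arbitrary. Our lower bounds allow the call to return all of $\hat Y(x)$. We count calls only, and make no claim about arithmetic cost.

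For one value of $\mu$, the situation is well understood. Helly's theorem shows that $d+1$ elements of $Y$ suffice [2]. The center of gravity method [3, 4] solves (1) to accuracy $\varepsilon$ in $O(d\log(1/\varepsilon))$ calls. This order is optimal for black-box convex minimization, also for randomized methods [5, 6]. The accumulation of maximizers is the exchange method of Blankenship and Falk [7]. The barrier cutting plane methods of [8, 9] place a barrier on the generated constraints too, and so follow a different path.

The closest work on the path $x(\mu)$ is that of Tran-Dinh, Kyrillidis and Cevher [10]. They follow it within a fixed neighborhood, using $O(\sqrt n)$ proximal Newton steps for each halving of $\mu$. Each step is a convex problem that contains $\Phi$. Solving these problems by cutting planes gives $O(d\sqrt n\log^2(n/\varepsilon))$ calls. For regularization paths, a square-root dependence on the tolerance is known [11, 12], but those results count solutions and not maximizers. Irregular convex central paths are constructed in [13]. We know of no earlier lower bound on the number of calls beyond the $\Omega(d\log(1/\varepsilon))$ needed for the endpoint.

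We prove that, for every $X$ with $d\ge3$, every $\delta\le p/6400$ and all sufficiently small $\varepsilon$, the quantity

$$d\,\sqrt{p/\delta}\;\log(1/\varepsilon)\tag{4}$$

is, up to absolute constants, both the worst-case size of a smallest $\delta$-sufficient set and the worst-case number of calls needed to compute a $\delta$-path (Theorem 3.3). This removes a logarithm from the upper bound above and replaces $n$ by $p$. It raises the lower bound by the factor $\sqrt{p/\delta}$. When $X$ is nondegenerate, following one suitable coordinate to small relative error is already as hard as following them all. The lower bounds concern the whole path. They do not restrict methods that visit only a sparse sequence of values of $\mu$.

The algorithm retains every maximizer, as in [1], but differs in two respects. First, it calls at a center of gravity and not at the discrete minimax solution. Second, it uses the exponential of the barrier, a form that recalls the multiplicative barrier of Iri and Imai [14]. This leaves the path unchanged, but adjusts the reduction of $\mu$ to the growth of $B$.

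Choose $q$ with $\delta\le q\le n$, and define

$$h=\tfrac15\sqrt{\delta/q},\qquad \eta=\frac{qh^2}{3}=\frac{\delta}{75},\qquad \kappa_j=\frac n\eta\,e^{-jh},\qquad G_S^j(x)=\Phi_S(x)+\kappa_j\,q\,e^{B(x)/q}.$$

The function $G_S^j$ is strictly convex, and its sublevel sets are compact subsets of $X^\circ$. Volumes and centers of gravity are taken in the affine hull of $X$.

**Inner Iteration**

**Step 0:** *Initialization.* Set $j=0$ and $\hat x=\mathbf 1$. Call at $\mathbf 1$, and let $S$ consist of the returned maximizer.

**Step 1:** *Discrete minimax step.* Compute

$$u=\arg\min_{x\in X^\circ}G_S^j(x),\qquad \mu=\kappa_je^{B(u)/q},\qquad g=G^j(\hat x)-G_S^j(u).$$

If $g\le\eta\mu$, go to Step 3.

**Step 2:** *New maximizer.* Let $\bar x$ be the center of gravity of

$$K=\{x\in X^\circ\mid G_S^j(x)\le G^j(\hat x)\}.$$

Call at $\bar x$ and add the maximizer to $S$. If $G^j(\bar x)<G^j(\hat x)$, set $\hat x=\bar x$. Go to Step 1.

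**Outer Iteration**

**Step 3:** *End of stage $j$.* Record the current $\hat x,u,\mu,S$ as $\hat x_j,u_j,\mu_j,S_j$. If $\mu_j\le\varepsilon$, set $J=j$ and stop. Otherwise increase $j$ by one and go to Step 1.

The output consists of $S_J$ and the following map. For $\mu\ge\mu_0$, put $\hat x(\mu)=\mathbf 1$. For $\varepsilon\le\mu<\mu_0$, put $\hat x(\mu)=\hat x_j$, where $j$ is the first index with $\mu_{j+1}\le\mu\le\mu_j$.

## 2 Convergence Results

Throughout this section, $0<\varepsilon\le1/n$. We first show that the output is correct, and then bound the number of calls by one volume estimate that runs through all the stages.

The incumbent $\hat x$ is always a point at which a call has been made, so $\Phi_S(\hat x)=\Phi(\hat x)$. In stage 0 we have $g\le1$ and $\mu\ge n/\eta$. That stage therefore ends at once, with $\mu_0>\varepsilon$.

**Lemma 2.1** *Let $S$ be finite or equal to $Y$, and let $u$ minimize $G_S^j$. Put $\mu=\kappa_je^{B(u)/q}$ and $\beta(x)=(B(x)-B(u))/q$. Then $u=x_S(\mu)$ and, for all $x\in X^\circ$,*

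$$G_S^j(x)-G_S^j(u)=\Psi_S(x;\mu)-V_S(\mu)+\mu q\big(e^{\beta(x)}-1-\beta(x)\big).\tag{5}$$

*Proof* The functions $\kappa_jqe^{B/q}$ and $\mu B$ have the same gradient at $u$, so the two convex problems have the same optimality condition there. Their increments from $u$ to $x$ are $\mu q(e^{\beta(x)}-1)$ and $\mu q\beta(x)$, respectively. This gives (5). □

Let $z_j$ minimize $G^j$, and put $\nu_j=\kappa_je^{B(z_j)/q}$. By Lemma 2.1, $z_j=x(\nu_j)$. The next lemma compares these exact quantities with the computed ones.

**Lemma 2.2**

(i) *We have $0\le\log(\nu_j/\nu_{j+1})\le h$ and $0\le B(z_{j+1})-B(z_j)\le qh$.*

(ii) *Whenever Step 2 is entered in stage $j$, we have $g\ge\eta\nu_j/3$.*

(iii) *At the end of stage $j$,*

$$|B(\hat x_j)-B(u_j)|\le qh,\qquad |B(z_j)-B(u_j)|\le qh,\qquad |\log(\nu_j/\mu_j)|\le h,$$

$$\Psi(\hat x_j;\mu_j)-V_{S_j}(\mu_j)\le\eta\mu_j.\tag{6}$$

*Proof* Adding the optimality inequalities for two parameter values shows that $B(x(\mu))$ is nonincreasing in $\mu$, and that $B(z_j)$ is nondecreasing in $j$. By definition,

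$$\log(\nu_j/\nu_{j+1})+\big(B(z_{j+1})-B(z_j)\big)/q=h.$$

If the first term were negative, the second would be nonpositive, which is impossible. Both terms are therefore nonnegative, and (i) follows.

At every execution of Step 1,

$$G_S^j(z_j)\le G^j(z_j)\le G^j(\hat x)=G_S^j(\hat x).$$

Hence (5) gives

$$\mu q(e^\beta-1-\beta)\le g\qquad\text{for }\beta=\beta(\hat x)\text{ and for }\beta=\beta(z_j)=\log(\nu_j/\mu).\tag{7}$$

Suppose that $g>\eta\mu$, and take $\beta=\beta(z_j)$. If $\beta\le1$, then $g>\eta\nu_j/e$. If $\beta>1$, then (7) gives $g\ge\nu_jq(1-(1+\beta)e^{-\beta})\ge\nu_jq/4$. Either case yields (ii).

If $g\le\eta\mu$, then (7) gives $e^\beta-1-\beta\le h^2/3$. The left side is convex and is at least $\beta^2/3$ on $[-1,1]$. Thus $|\beta|\le h$, which proves the first three bounds in (iii). Inequality (6) follows from (5) at $x=\hat x_j$. □

The next lemma passes from the values $\mu_j$ to all values of $\mu$. It uses the concavity of the optimal value in the parameter, as in [11].

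**Lemma 2.3** *Suppose that the algorithm stops. Let $S\subset Y$ be any nonempty finite set with $V_S(\mu_j)\ge V_{S_j}(\mu_j)$ for $0\le j\le J$; the set $S_J$ is one such. Then*

$$\Psi(\hat x(\mu);\mu)-V_S(\mu)\le\delta\mu\qquad\text{for all }\mu\ge\varepsilon.$$

*In particular, $S$ is $\delta$-sufficient and $\hat x(\cdot)$ is a $\delta$-path.*

*Proof* For $\mu\ge\mu_0\ge n/\eta$, the left side is at most $1\le\delta\mu$.

Now let $\mu_{j+1}\le\mu\le\mu_j$. The function $\Gamma(\mu)=\Psi(\hat x_j;\mu)-V_S(\mu)$ is convex, so it suffices to check the endpoints. Inequality (6) covers $\mu_j$. At the other endpoint,

$$\begin{aligned}\Gamma(\mu_{j+1})={}&\big[\Psi(\hat x_{j+1};\mu_{j+1})-V_S(\mu_{j+1})\big]+\big[\Psi(\hat x_j;\mu_j)-\Psi(\hat x_{j+1};\mu_j)\big]\\&+(\mu_j-\mu_{j+1})\big(B(\hat x_{j+1})-B(\hat x_j)\big).\end{aligned}$$

By (6), the brackets are at most $\eta\mu_{j+1}$ and $\eta\mu_j$. Lemma 2.2 gives $\mu_j\le e^{3h}\mu_{j+1}$ and $B(\hat x_{j+1})-B(\hat x_j)\le5qh$. Since $h\le1/5$, we have $e^{3h}-1\le4.2h$. Therefore

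$$\Gamma(\mu_{j+1})\le(3\eta+21qh^2)\mu_{j+1}=22qh^2\mu_{j+1}\le\delta\mu_{j+1}.\qquad\square$$

To count calls, we use the sets

$$W_j=\{x\in X^\circ\mid G_{S_j}^j(x)\le G^j(z_j)+3\eta\nu_j\}.$$

Two geometric facts are needed. If a convex function $F$ attains its minimum $F_*$, then contraction toward a minimizer gives

$$\operatorname{vol}\{F\le F_*+\lambda t\}\le\lambda^d\operatorname{vol}\{F\le F_*+t\}\qquad(\lambda\ge1,\ t>0).\tag{8}$$

Grünbaum's theorem [15] states that a halfspace whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma 2.4** *Each stage $j\ge1$ makes a finite number $k_j$ of calls, and*

$$\operatorname{vol}W_j\le140^d\,(1-1/e)^{k_j-1}\operatorname{vol}W_{j-1}.\tag{9}$$

*Proof* Consider an execution of Step 2, and let $S'$ be the enlarged set. The updated set $K$ lies in the previous one, and also in $\{G_{S'}^j\le G_{S'}^j(\bar x)\}$. The latter set is either the single point $\bar x$ or is contained in a halfspace with $\bar x$ on its boundary. Each call thus multiplies $\operatorname{vol}K$ by at most $1-1/e$.

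On entry to Step 2, Lemma 2.2(ii) gives $G^j(z_j)+3\eta\nu_j\le G_S^j(u)+10g$. By (8),

$$\operatorname{vol}\{G_S^j\le G^j(z_j)+3\eta\nu_j\}\le10^d\operatorname{vol}K.\tag{10}$$

The set on the left contains $\{G^j\le G^j(z_j)+3\eta\nu_j\}$, whose volume is positive and independent of $S$. Hence the stage is finite. The set on the left also contains $W_j$.

It remains to estimate the effect of changing $\kappa_{j-1}$ to $\kappa_j$. Let $S,u,\mu,\hat x$ now denote the values recorded at the end of stage $j-1$, and let $\beta(\cdot)$ be the corresponding function of Lemma 2.1. The set

$$W'=\{x\in X^\circ\mid G_S^j(x)\le G^j(\hat x)+3\eta\nu_j\}$$

contains $W_j$ and the first set $K$ of stage $j$. For $x\in W'$, put

$$E=\big(G_S^{j-1}(x)-G_S^{j-1}(u)\big)/(\mu q).$$

The definition of $W'$ and the stopping test of stage $j-1$ give

$$\mu qE\le\eta\mu+3\eta\nu_j+(1-e^{-h})\,\mu q\,\big(e^{\beta(x)}-e^{\beta(\hat x)}\big).$$

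By Lemma 2.2, $\nu_j\le e^h\mu\le4\mu/3$ and $e^{\beta(\hat x)}\ge1-h$. By (5), $e^{\beta(x)}-1-\beta(x)\le E$. This implies $\beta(x)\le\sqrt{2E}$, and so $e^{\beta(x)}-1\le E+\sqrt{2E}$. Using $h\le1/4$ and $h\sqrt{2E}\le E/4+2h^2$, we obtain

$$E\le\tfrac83h^2+hE+h\sqrt{2E}\le\tfrac{14}3h^2+\tfrac12E.$$

Hence $W'\subset\{G_S^{j-1}\le G_S^{j-1}(u)+28\eta\mu\}$. On the other hand, $3\nu_{j-1}\ge2\mu$, so $W_{j-1}$ contains $\{G_S^{j-1}\le G_S^{j-1}(u)+2\eta\mu\}$. By (8),

$$\operatorname{vol}W'\le14^d\operatorname{vol}W_{j-1}.$$

If $k_j=0$, this proves (9). Otherwise, the set $K$ used at the last call has volume at most $(1-1/e)^{k_j-1}\operatorname{vol}W'$, and (9) follows from (10). □

The number of stages depends on the growth of the barrier along the path. Let $\chi$ be the minimum, over $x\in X$, of the product of the $n-p$ largest coordinates of $x$. Compactness and the definition of $p$ give $0<\chi\le1$.

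**Lemma 2.5** *For all $\mu>0$,*

$$B(x(\mu))\le\min\big\{n\log(n+1/\mu),\ \ p\log(n+1/\mu)+\log(1/\chi)\big\}.$$

*Proof* Inequality (2), with $S=Y$ and $x=\mathbf 1$, reads

$$\Phi(\mathbf 1)-\Phi(x(\mu))\ge\mu\Big(\sum_i\frac1{x_i(\mu)}-n\Big).$$

Hence $1/x_i(\mu)\le n+1/\mu$ for every $i$. Apply this to all the coordinates for the first bound, and to the $p$ smallest for the second. □

**Theorem 2.1** *Let $0<\delta\le q\le n$ and $0<\varepsilon\le1/n$. The algorithm stops with a $\delta$-sufficient set and a $\delta$-path. For an absolute constant $C$, the number of calls is at most*

(i) *$C\,d\sqrt{n/\delta}\,\log\big(n/(\delta\varepsilon)\big)$, if $q=n$;*

(ii) *$C\,d\sqrt{p/\delta}\,\log(1/\varepsilon)$, if $q=p$ and $\varepsilon\le\min\{\delta/n,\chi^{1/p}\}$.*

*Proof* If stage $j\ge1$ is entered, then $\mu_{j-1}>\varepsilon$. Lemma 2.2 gives $\nu_j\ge e^{-2h}\varepsilon\ge\varepsilon/2$. Consequently,

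$$jh=\log\frac{\kappa_0}{\nu_j}+\frac{B(z_j)}q\le\log\frac{150n}{\delta\varepsilon}+\frac{B(x(\varepsilon/2))}{q}.\tag{11}$$

Together with Lemma 2.4, this shows that the algorithm stops. Lemma 2.3 shows that its output is correct.

Put $\lambda=\eta\varepsilon/2$, so that $\lambda\le\eta\nu_J$ and $\lambda\le\eta/(2n)\le1/2$. Every point $x$ of $(1-\lambda)z_J+\lambda X$ satisfies

$$\Phi(x)\le\Phi(z_J)+\lambda,\qquad B(x)\le B(z_J)-n\log(1-\lambda)\le B(z_J)+\eta.$$

It follows that

$$G^J(x)-G^J(z_J)\le\lambda+\nu_Jq(e^{\eta/q}-1)\le3\eta\nu_J.$$

Thus $\operatorname{vol}W_J\ge\lambda^d\operatorname{vol}X\ge\lambda^d\operatorname{vol}W_0$. Multiplying the inequalities (9), we obtain

$$\log\frac e{e-1}\;\sum_{j=1}^J(k_j-1)\le dJ\log140+d\log\frac{150}{\delta\varepsilon}.$$

The number of calls is $1+\sum_jk_j$. Both assertions follow by bounding $J$ through (11) and Lemma 2.5. □

*Remark 2.1* Theorem 2.1 also yields a $\delta$-path when a call returns only the value and a subgradient of $\Phi$. One replaces each $f(\cdot,y)$ by the resulting affine minorant. Nonnegativity of the model was used only in stage 0 and for $\mu\ge\mu_0$, and there a lower bound of $\Phi(\mathbf 1)-n$ is enough. The affine minorant at $\mathbf 1$ obeys this bound, because it is at most 1 at the point $\mathbf 1-(x-\mathbf 1)/n\in X$, for every $x\in X$.

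For convex–concave problems, the size of a sufficient set can be reduced by the factor $d$. We shall see that the number of calls cannot.

**Corollary 2.1** *Under the assumptions of Theorem 2.1(ii), let $Y$ be convex and let $f$ be concave in $y$. Then there is a $\delta$-sufficient set with $O(\sqrt{p/\delta}\,\log(1/\varepsilon))$ elements.*

*Proof* The function $f(x,y)+\mu_jB(x)$ is continuous and convex–concave on $X^\circ\times Y$, and $Y$ is compact. The minimax theorem [16] gives $y_j\in Y$ with $V_{\{y_j\}}(\mu_j)=V(\mu_j)$. Apply Lemma 2.3 to $\{y_0,\dots,y_J\}$, and bound $J$ by (11) and Lemma 2.5. □

## 3 Optimality Results

We now assume that $d\ge3$ and construct hard problems on the given set $X$. The construction starts from tangent planes of a quadratic function along a ray into a vertex. Each plane is then split into a group of about $d$ or more affine functions, which controls the path at one value of $\mu$. The symbols $\mu_j$, $u_j$ and $J$ are defined afresh in this section.

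Let $a$ be a vertex whose set $N$ of zero coordinates has $p$ elements. The map $\xi\mapsto\xi_N$ is injective on $\ker A$. Its image $L\subset\mathbb R^p$ has dimension $d$ and contains $x_N=(x-a)_N$ for every $x\in X$. In particular, $\mathbf 1_N\in L$. Let $\zeta$ be the least constant such that

$$\sum_{i\notin N}|\xi_i|/a_i\le\zeta\|\xi_N\|\qquad\text{for all }\xi\in\ker A,$$

where $\|\cdot\|$ is the Euclidean norm. For a parameter $0<\Delta\le p/1600$, define

$$\theta=20\sqrt{\frac\Delta p}\le\frac12,\qquad \rho=\frac{\min\{1,\sqrt\Delta\}}8,\qquad s_0=\frac{\min\{1,\Delta\}}{200n^3(1+\zeta)},\qquad \bar\varepsilon(\Delta)=s_0^4.$$

Put $s_j=s_0(1-\theta)^j$ and $\mu_j=s_j^2$. Suppose that $\varepsilon\le\bar\varepsilon(\Delta)$. The *levels* are the indices $j=0,\dots,J-1$ for which $\mu_j\ge\varepsilon$. Since $s_j\ge\varepsilon^{1/4}e^{-2\theta j}$,

$$J\ge\frac{\log(1/\varepsilon)}{8\theta}\ge6.\tag{12}$$

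Let $w\in L$ be a unit vector, required to be orthogonal to $\mathbf 1_N$ if $\Delta>1$. Put $m=d-2$, and choose orthonormal vectors $w_1,\dots,w_m\in L$ orthogonal to both $w$ and $\mathbf 1_N$. At level $j$ we use the affine functions

$$u_j(x)=\frac{x_N}{s_j}-\mathbf 1_N,\qquad t_j(x)=\frac{w^Tu_j(x)}\rho,\qquad v_j(x)=\Big(\frac{\sqrt m\,w_i^Tu_j(x)}{\rho}\Big)_{i=1}^m,$$

$$\ell_j(x)=\tfrac12+\tfrac12\|x_N\|^2-\tfrac12\|x_N-s_j\mathbf 1_N\|^2+\mu_j\varphi(x),\qquad \varphi(x)=\sum_{i\notin N}\Big(\frac{x_i}{a_i}-1\Big).$$

Expanding the squares shows that, for a constant $c_j$,

$$\ell_j(x)+\mu_jB(x)=c_j+\mu_jD_j(x),\qquad D_j(x)=\sum_{i\in N}\omega\Big(\frac{x_i}{s_j}\Big)+\sum_{i\notin N}\omega\Big(\frac{x_i}{a_i}\Big)\ge0.\tag{13}$$

A *piece* is an affine function $P$ on $\mathbb R\times\mathbb R^m$ such that

$$|P(t,v)|\le2+|t|+2\|v\|_\infty.$$

Given a nonempty finite family $\mathcal P_j$ of pieces at each level, let $Y$ consist of the pairs $(j,P)$ with $P\in\mathcal P_j$, and set

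$$f\big(x,(j,P)\big)=\ell_j(x)+\mu_j\Delta\,P\big(t_j(x),v_j(x)\big).\tag{14}$$

The following lemma allows the levels to be treated separately.

**Lemma 3.1** *The function (14) satisfies $0\le f\le1$ on $X\times Y$. Moreover, at every level $j$:*

(i) *$\Psi(x;\mu_j)\ge c_j+\mu_j\Delta\max_{P\in\mathcal P_j}P(t_j(x),v_j(x))$ for all $x\in X^\circ$.*

(ii) *Let $S\subset Y$ be nonempty. Suppose that some $(t,v)$ with $|t|\le1$ and $\|v\|_\infty\le3$ satisfies $P(t,v)\le-1$ for every $P$ with $(j,P)\in S$. Then $V_S(\mu_j)\le c_j-\mu_j\Delta/2$.*

*Proof* On $X$ we have $\|x_N\|\le\sum_ix_i=n$. Hence $|\ell_j-\frac12|\le3ns_0$ and $\|u_j\|\le2n/s_j$. Since $\Delta\le n$ and $\Delta/\rho\le8n$, the last term of (14) is at most $50n^3s_0$ in absolute value. Thus $|f-\frac12|\le53n^3s_0<\frac12$.

Assertion (i) follows from (13).

For (ii), put $u=\rho\big(tw+m^{-1/2}\sum_iv_iw_i\big)$. Then $\|u\|\le\sqrt{10}\,\rho\le\frac12\min\{1,\sqrt\Delta\}$. Let $z\in a+\ker A$ be the point with $z_N=s_j(\mathbf 1_N+u)$. We have

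$$\sum_{i\notin N}|z_i/a_i-1|\le2\zeta\sqrt p\,s_0\le\tfrac14\min\{1,\Delta\}.$$

Therefore $z\in X^\circ$ and $|\varphi(z)|\le\Delta/4$. Since $\omega(1+s)\le s^2$ for $|s|\le1/2$, we also have $D_j(z)\le\Delta/2$. By (13), it suffices to prove that

$$\Phi_S(z)\le\ell_j(z)-\mu_j\Delta.\tag{15}$$

The elements of $S$ at level $j$ obey this bound, because $t_j(z)=t$ and $v_j(z)=v$.

Consider a level $k\ne j$. Put $\bar s=\max\{s_j,s_k\}$ and $\gamma=|s_j-s_k|\ge\theta\bar s$. Then

$$\begin{aligned}\ell_j(z)-\ell_k(z)&=\tfrac12p\gamma^2+(s_j-s_k)s_j\mathbf 1_N^Tu+(\mu_j-\mu_k)\varphi(z)\\&\ge\tfrac12p\gamma^2-\tfrac12\gamma\bar s\sqrt{p\Delta}-\tfrac14\bar s^2\Delta.\end{aligned}$$

Furthermore, $s_ku_k(z)=(s_j-s_k)\mathbf 1_N+s_ju$, so

$$s_k|t_k(z)|\le s_j+\gamma|w^T\mathbf 1_N|/\rho,\qquad s_k\|v_k(z)\|_\infty\le3s_j.$$

The condition on $w$ ensures that $\Delta|w^T\mathbf 1_N|/\rho\le8\sqrt{p\Delta}$. Hence every piece $P$ satisfies

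$$\mu_k\Delta\,P(t_k(z),v_k(z))\le9\bar s^2\Delta+8\gamma\bar s\sqrt{p\Delta}.$$

With $\lambda=\gamma\sqrt p/(\bar s\sqrt\Delta)\ge20$, these estimates give

$$\ell_j(z)-f\big(z,(k,P)\big)\ge\bar s^2\Delta\big(\tfrac12\lambda^2-\tfrac{17}2\lambda-\tfrac{37}4\big)\ge\bar s^2\Delta\ge\mu_j\Delta.$$

This proves (15). □

The first consequence concerns the size of a sufficient set, however it is found.

**Theorem 3.1** *Let $d\ge3$, $0<\delta\le p/6400$ and $\varepsilon\le\bar\varepsilon(4\delta)$. There is a problem (1) on $X$, with $Y$ finite and $f$ affine in $x$, for which every $\delta$-sufficient set has more than*

$$\frac{d-2}{640}\sqrt{p/\delta}\;\log(1/\varepsilon)$$

*elements.*

*Proof* Take $\Delta=4\delta$ and $w\perp\mathbf 1_N$. At every level, use the pieces

$$P_i(t,v)=v_i-\frac1m\sum_{l=1}^mv_l,\qquad i=1,\dots,m.$$

Their maximum is nonnegative, so Lemma 3.1(i) gives $V(\mu_j)\ge c_j$.

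Suppose that $S$ has at most $m/2$ elements at some level $j$. Put $t=0$. Put $v_i=-1$ if $(j,P_i)\in S$, and $v_i=1$ otherwise. The mean of the $v_i$ is nonnegative, so $P_i(t,v)\le-1$ whenever $(j,P_i)\in S$. Lemma 3.1(ii) gives $V_S(\mu_j)\le V(\mu_j)-2\delta\mu_j$, and $S$ is not $\delta$-sufficient.

A $\delta$-sufficient set therefore has more than $mJ/2$ elements. The bound follows from (12). □

An algorithm might compute a $\delta$-path without ever holding a sufficient set. To bound the number of calls, we hide a random sign at each level. The use of hidden sign patterns with random offsets comes from Nemirovski and Yudin [5] and from Braun, Guzmán and Pokutta [6]. Here all the levels belong to one convex function, and we must show that a call cannot make substantial progress on many of them at once.

Let $\tau_j$ and $\sigma_{ji}$ be uniform in $\{-1,1\}$, and let $\xi_{ji}$ be uniform in $[0,1]$, all independently, for $0\le j<J$ and $1\le i\le m$. The family $\mathcal P_j$ consists of $2m$ *masks* and two *keys*:

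$$\text{masks: }\ \pm t+\sigma_{ji}v_i+\xi_{ji};\qquad\qquad\text{keys: }\ -\tau_jt,\quad \tau_jt-2.\tag{16}$$

The maximum of the two keys is $|t-\tau_j|-1$. At $t=\tau_j$ and $v_i=-3\sigma_{ji}$, all the pieces are at most $-1$. The two parts of Lemma 3.1 therefore give

$$\Psi(x;\mu_j)-V(\mu_j)\ge\mu_j\Delta\big(|t_j(x)-\tau_j|-\tfrac12\big)\qquad(x\in X^\circ).\tag{17}$$

So the path determines the signs $\tau_j$. The next lemma shows that they are expensive to learn.

**Lemma 3.2** *Consider the random problem given by (14) and (16), and let every call return all the maximizers. An algorithm that makes at most $mJ/20$ calls identifies $(\tau_0,\dots,\tau_{J-1})$ with probability at most $3/8$.*

*Proof* By conditioning on its random choices, we may assume that the algorithm is deterministic. We describe a disclosure procedure that gives it at least as much information as the calls do.

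At a point $x$, the *score* of an index $(j,i)$ is the larger of the values (14) of its two masks, namely

$$\ell_j(x)+\mu_j\Delta\big(|t_j(x)|+\sigma_{ji}v_{ji}(x)+\xi_{ji}\big).$$

For each undisclosed index, we maintain a set $E_{ji}\subset\{-1,1\}\times[0,1]$ of possible values of $(\sigma_{ji},\xi_{ji})$. Initially it is the whole space. We write $|E_{ji}|$ for its probability under the original distribution. A call at $x$ triggers two operations.

(a) Among the undisclosed indices, the one with the largest score is disclosed, together with its pair $(\sigma,\xi)$. Let $T$ be that score. Every remaining set $E_{ji}$ is restricted to the values that give a score below $T$.

(b) Each index receives a *weight*. The weight is $\log2$ if the index has been disclosed, and $\min\{\log2,-\log|E_{ji}|\}$ otherwise. A level is *open* if all its $m$ weights equal $\log2$. The sign $\tau_j$ of every open level is disclosed.

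Operation (a) conditions each remaining pair on a separate event. Whether a level is open depends only on what has already been disclosed. By induction, given the history, the undisclosed pairs are independent and uniform on their sets $E_{ji}$. The undisclosed signs $\tau_j$ remain uniform and independent of these pairs and of each other. In particular, the scores of undisclosed indices have continuous conditional distributions, and ties in (a) have probability zero.

We claim that, after (a) and (b), the disclosed information determines $\hat Y(x)$. An undisclosed mask has value below $T\le\Phi(x)$, so it is not a maximizer. Suppose that a key of level $j$ is a maximizer. Both keys are at most $|t|$, so

$$T\le\Phi(x)\le\ell_j(x)+\mu_j\Delta|t_j(x)|.$$

For each undisclosed index $(j,i)$, the updated set $E_{ji}$ then lies in $\{\sigma v_{ji}(x)+\xi<0\}$. This event has probability at most $1/2$. Hence level $j$ is open, and its keys are disclosed. All the maximizers are thus among the disclosed functions, and can be found by comparing their values. This proves the claim.

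We next bound the increase of the total weight during one call. For each index undisclosed before the call, let $F_{ji}$ be the conditional distribution function of its score. If the index remains undisclosed, then $|E_{ji}|$ is multiplied by $F_{ji}(T)$. The newly disclosed index gains at most $\log2$. The increase is therefore at most

$$\log2-\log\prod F_{ji}(T),$$

where the product runs over all the indices undisclosed before the call. The function $\prod F_{ji}$ is the continuous conditional distribution function of $T$. Its value at $T$ is uniform on $(0,1)$, so the expected increase is at most $1+\log2$.

An open level has weight $m\log2$. The expected number of open levels at termination is thus at most

$$\frac{(1+\log2)\,mJ/20}{m\log2}\le\frac J8.$$

By Markov's inequality, more than $J/2$ levels are open with probability at most $1/4$. In the remaining case, at least $J/2\ge3$ signs are still independent and uniform, and the algorithm guesses them all with probability at most $1/8$. □

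**Theorem 3.2** *Let $d\ge3$. Consider randomized algorithms that succeed with probability at least $1/2$ on every problem (1) over $X$, and let each call return all the maximizers.*

(i) *If $0<\delta\le p/6400$ and $\varepsilon\le\bar\varepsilon(4\delta)$, then computing a $\delta$-path requires, in the worst case, more than*

$$\frac{d-2}{6400}\sqrt{p/\delta}\;\log(1/\varepsilon)\quad\text{calls.}$$

(ii) *There is a coordinate $k$, depending only on $X$, with the following property. If $0<r\le10^{-3}\sqrt{d/p}$ and $\varepsilon\le\bar\varepsilon(576r^2p/d)$, then estimating $x_k(\mu)$ with relative error at most $r$ for all $\mu\ge\varepsilon$ requires, in the worst case, more than*

$$\frac{(d-2)\sqrt d}{76800\,r}\,\log(1/\varepsilon)\quad\text{calls.}$$

*Both bounds remain valid for the subclass in which $f(x,y)=y^Tx$ and $Y$ is an unknown polytope.*

*Proof* In each case we show that a correct output for the random problem (16) determines all the signs $\tau_j$. By Lemma 3.2, more than $mJ/20$ calls are then needed, and (12) gives the stated bound.

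For (i), take $\Delta=4\delta$ and $w\perp\mathbf 1_N$. By (17), a $\delta$-path satisfies $|t_j(\hat x(\mu_j))-\tau_j|\le3/4$. Hence $\tau_j$ is the sign of $t_j(\hat x(\mu_j))$.

For (ii), take $\Delta=576r^2p/d\le1/1600$, so that $\theta=480r/\sqrt d$. Let $\Pi$ be the orthogonal projector of $\mathbb R^p$ onto $L$. Its trace is $d$, so $\Pi_{kk}\ge d/p$ for some $k\in N$. Let $w$ be the $k$th column of $\Pi$, normalized to unit length. The $k$th coordinate of any $u\in L$ then equals $\sqrt{\Pi_{kk}}\,w^Tu$. Therefore

$$\frac{x_k}{s_j}-1=\alpha\,t_j(x),\qquad\text{where}\quad 3r\le\alpha=\rho\sqrt{\Pi_{kk}}\le\tfrac18.$$

By (17), $|t_j(x(\mu_j))-\tau_j|\le1/2$. It follows that

$$\tau_j\big(x_k(\mu_j)-s_j\big)\ge\tfrac12\alpha s_j,\qquad r\,x_k(\mu_j)\le\tfrac{19}{16}rs_j<\tfrac12\alpha s_j.$$

An estimate with relative error at most $r$ thus exceeds $s_j$ exactly when $\tau_j=1$.

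Finally, each function (14) agrees on $X$ with a linear function $y^Tx$, because $\sum_ix_i=n$. Let $Y$ be the convex hull of these vectors $y$. This leaves $\Phi$ unchanged and replaces each set of maximizers by its convex hull, so a call gives no further information. □

Combining the upper and lower bounds gives the result announced in Section 1.

**Theorem 3.3** *There are absolute constants $c,C>0$ with the following property. Let $X$ be as in Section 1, with $d\ge3$, and let*

$$0<\delta\le p/6400,\qquad 0<\varepsilon\le\min\{\bar\varepsilon(4\delta),\chi^{1/p}\}.$$

*Over the problems (1) on $X$ with $f$ convex in $x$ and $0\le f\le1$, each of the following lies between $c$ and $C$ times $d\sqrt{p/\delta}\,\log(1/\varepsilon)$:*

(i) *the worst-case size of a smallest $\delta$-sufficient set;*

(ii) *the worst-case number of calls needed to compute a $\delta$-path, deterministically or with success probability at least $1/2$, whether a call returns one maximizer or all of them.*

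*If $X$ is nondegenerate, $0<r\le10^{-3}$, and $\varepsilon$ is small enough in terms of $X$ and $r$, then estimating the coordinate of Theorem 3.2(ii) with relative error $r$ for all $\mu\ge\varepsilon$ takes $\Theta(d^{3/2}r^{-1}\log(1/\varepsilon))$ calls. So does estimating all the coordinates.*

*Proof* We have $\bar\varepsilon(4\delta)\le\min\{1,\delta\}/n$, so Theorem 2.1(ii) applies. It gives both upper bounds, since $|S_J|$ is at most the number of calls. The lower bounds are Theorems 3.1 and 3.2(i).

In the last assertion, $p=d$. The lower bound is Theorem 3.2(ii). The upper bound follows from (3) and Theorem 2.1(ii) with $\delta=r^2/4$. □

*Remark 3.1* For the simplex with $n\ge4$, we have $p=d=n-1$, $\chi=1$ and $\zeta\le1$. The condition on $\varepsilon$ then holds whenever $\varepsilon\le(\min\{1,\delta\}/(400n^3))^4$. For a fixed small $\delta$, the quantity (4) is of order $n^{3/2}\log(1/\varepsilon)$, whereas $O(n\log(1/\varepsilon))$ calls suffice to solve the minimax problem itself to accuracy $\varepsilon$.
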